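# Irrelevant regressors and the exact spacing exponent of least squares criteria in a change-point model with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear regression with a fixed number of change-points, fixed coefficients, a fixed number of centered Gaussian regressors, and i.i.d. errors with $q\ge2$ moments. Segmentwise LASSO methods have been studied when every phase contains at least $n^{3/4}$ observations. We determine how far this exponent can be lowered by any criterion that sees a candidate segment only through its Gram matrix and its cross-products with the response. If $d$ regressors are irrelevant in all phases, the critical exponent for locating the change-points with bounded error is $2/(2q+d)$. Below it, there is an error law under which every such criterion fails for almost every jump. Above it, an explicit criterion that does not know $d$ estimates the number and the locations of the change-points and has the oracle properties. Non-random penalties gain nothing from the irrelevant regressors: their critical exponent for estimating locations and coefficients is $1/q$.

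## 1 Introduction

In a regression with change-points, the coefficients are constant on consecutive blocks of observations, called phases, whose ends are unknown. We suppose that the whole sample of size $n$ is available, and we ask how short a phase can be if it is still to be found.

Ciuperca (2014) combined this problem with variable selection. Each candidate segment is fitted by the LASSO-type estimator (Tibshirani, 1996; Knight and Fu, 2000) or by the adaptive LASSO (Zou, 2006), and the total penalized cost is minimized over segmentations. For errors with finite variance, that paper obtains location errors of order $O_P(1)$, a consistent choice of the number of breaks and, for the adaptive LASSO, the oracle properties on each phase. It assumes phases of length at least $n^u$ with $u\ge3/4$, and a penalty per break between $n^{1/2}$ and $n^{3/4}$.

Heavy tails are known to hamper least squares (LS) segmentation. Lavielle and Moulines (2000) and Kühn (2001) work with enlarged penalties. For changes in the mean with tail index $\alpha$, Cho and Kirch (2022) use spacings and penalties above $n^{2/\alpha}$. The cause is that one large error dominates the increments of a random walk (Mikosch and Račkauskas, 2010). The closest lower bound is due to Han and Wellner (2018, 2019). With about two moments, the $L_2$ error of the unpenalized LS estimator in a multiple change-point model can be of order $n^{-1/4}$, which corresponds to $\sqrt n$ observations. See also Mukherjee et al. (2021).

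Other authors leave the LS framework and use bounded losses (Fearnhead and Rigaill, 2019), self-normalization (Fryzlewicz, 2024) or truncation (Cho and Li, 2026). To our knowledge, it has remained open what can be achieved inside that framework by a better penalty, in particular by one that depends on the data.

We answer this question for fixed coefficients, a centered Gaussian design of fixed dimension, and errors with $q\ge2$ moments. We allow any function of the segmentwise Gram matrices and cross-products as a criterion. This class contains both estimators of Ciuperca (2014). If $d$ regressors have coefficient zero in every phase, the critical spacing is, up to logarithmic factors,
$$n^{2/(2q+d)} .$$
Theorem 1 gives the lower bound. Theorem 2 attains it with a penalty per break that depends on the number of selected variables. Theorem 3 shows that non-random penalties cannot go below $n^{1/q}$, again up to logarithms.

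Under finite variance, the exponent $3/4$ can therefore be replaced by any $u>1/2$, and by no $u<1/2$ if all regressors are relevant. One irrelevant regressor moves this limit to $2/5$, and two move it to $1/3$.

The exponent has a simple explanation. The sample may contain about $n\Delta^{-q}$ errors of size $\Delta$. Each shifts the LS estimate on a window of length $\Delta$ by a constant amount, as a true phase would. A true phase, however, leaves $d$ estimated coefficients within $\Delta^{-1/2}$ of zero, and a large error does so with probability of order $\Delta^{-d/2}$. Hence about $n\Delta^{-q-d/2}$ windows imitate a true phase. The irrelevant regressors act as a local variance estimate with $d$ degrees of freedom. Null regressors have been used before to calibrate variable selection (Wu et al., 2007).

Section 2 introduces the model, and Section 3 gives the lower bound. Section 4 constructs the optimal criterion and compares it with the LASSO estimators. Section 5 gives examples. All proofs are in the Appendix.

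## 2 Model

We observe $(X_i,Y_i)$, $1\le i\le n$, with
$$Y_i=X_i'\phi^0_r+\varepsilon_i,\qquad i\in I_r^0=(l^0_{r-1},l^0_r],\quad r=1,\dots,K_0+1,$$
where $l^0_0=0$ and $l^0_{K_0+1}=n$. The dimension $p$, the number $K_0$ and the vectors $\phi_r^0\in\mathbb R^p$ do not depend on $n$, and $\phi^0_r\ne\phi^0_{r+1}$. The locations may depend on $n$. Put $m_r=|I^0_r|$ and $\Delta_n=\min_r m_r$. The set of irrelevant regressors is
$$D^0=\{j:\ \phi^0_{r,j}=0\text{ for all }r\},\qquad d=|D^0|.$$

We use the following assumptions.

**(A1)** The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.

**(A2)** The $\varepsilon_i$ are i.i.d. and independent of the $X_i$. They have mean zero and variance $\sigma^2>0$, and $E|\varepsilon_1|^q<\infty$ for a given $q\ge2$.

**(A3)** The errors have a bounded density.

Assumption (A3) is used only for lower bounds. Ciuperca (2014) takes a deterministic design with convergent segmentwise Gram matrices. For spacings $n^u$, a design drawn according to (A1) has this property almost surely.

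For an interval of integers $I$, put
$$G_I=\sum_{i\in I}X_iX_i',\qquad S_I=\sum_{i\in I}X_iY_i,\qquad Z_I=\sum_{i\in I}X_i\varepsilon_i,\qquad \varepsilon_I=(\varepsilon_i)_{i\in I},$$
and $\hat\phi_I=G_I^{-1}S_I$ if $|I|\ge p$. A segmentation $l=(l_1,\dots,l_K)$ has segments $I_r=(l_{r-1},l_r]$. Its LS residual sum of squares is $RSS(l)$.

We write $\|\cdot\|$ for the Euclidean norm, and we identify a symmetric matrix with its upper triangle. The positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the locations.

## 3 Lower bound

### 3.1 Notations

A **summary criterion** is a function of the form
$$\Psi_n\big(l;\,G_{I_1},S_{I_1},\dots,G_{I_{K+1}},S_{I_{K+1}}\big),$$
where $\Psi_n$ is non-random and measurable, with values in $[-\infty,\infty]$. Its estimator with $K$ breaks is its first minimizer in lexicographic order. The function $\Psi_n$ need not be additive or continuous, and it may depend on $\Sigma$, $D^0$ and the error law. Adding a term that does not depend on $l$ leaves the estimator unchanged.

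Since
$$\sum_{i\in I}(Y_i-X_i'\phi)^2=\sum_{i\in I}Y_i^2-2\phi'S_I+\phi'G_I\phi ,$$
every LS criterion with a non-random penalty is of this form, up to the term $\sum_{i\le n} Y_i^2$. So is the adaptive LASSO, whose weights $|\hat\phi_{I,j}|^{-g}$ are functions of $(G_I,S_I)$. Refits after selection, and constraints on lengths or coefficients, are also covered.

The lower bounds use models with one short phase. Let $\Delta=\Delta_n\to\infty$ with $\Delta=o(n)$, and put
$$N=\lfloor n/(9\Delta)\rfloor,\qquad a_b=\lceil n/3\rceil+3(b-1)\Delta,\quad 1\le b\le N.$$
We call $(a_b,a_b+\Delta]$ **block $b$**. Fix $\beta\in\mathbb R^p$. Under $P_{b,\delta}$, the coefficient is $\beta+\delta$ on block $b$ and $\beta$ elsewhere, so $l^0=(a_b,a_b+\Delta)$. Under $P_0$, it is $\beta$ throughout. Put
$$\pi_n=P(\Delta\le|\varepsilon_1|\le2\Delta).$$

Finally, let
$$U_I(\phi)=(G_I-|I|\Sigma,\ S_I-G_I\phi)\in\mathbb R^\nu,\qquad \nu=p(p+1)/2+p,$$
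and let $f_m$ be the density of $U_I(\beta)$ under $P_0$ when $|I|=m$.

### 3.2 Asymptotic behavior

The first lemma describes the summaries of an interval without change. Its second part bounds from below the chance that such an interval imitates a jump.

**Lemma 1.** *Assume (A1)–(A3), and fix $t,R>0$.*

*(i) For large $m$, $\sup f_m\le Cm^{-\nu/2}$, and $f_m(w)\ge c_tm^{-\nu/2}$ when $\|w\|\le t\sqrt m$.*

*(ii) For large $n$, if $\Delta/2\le m\le2\Delta$, $\|A\|\le t\sqrt m$ and $\|z\|\le Rm$, then*
$$f_m(A,z)\ge c_{t,R}\,m^{-\nu/2}\,m^{1-p/2}\,\pi_n .$$

Let $J\subset\{1,\dots,p\}$ have $p-d\ge1$ elements. Write $\mathbb R^J$ for the vectors supported by $J$.

**Theorem 1.** *Assume (A1)–(A3). Let $\beta\in\mathbb R^J$, and let $\mu$ be a probability on $\mathbb R^J$ with bounded density and bounded support. Let $\hat l^{(1)},\dots,\hat l^{(L)}$ be the two-break estimators of any $L=L_n$ summary criteria. If $h=h_n\ge1$ satisfies*
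$$h=o(\sqrt\Delta),\qquad \frac{L\,h^2\,\Delta^{d/2}}{n\,\pi_n}\to0,$$
*then*
$$\frac1N\sum_{b=1}^N\int P_{b,\delta}\Big(\min_{\kappa\le L}\|\hat l^{(\kappa)}-l^0\|_\infty\le h\Big)\,\mu(d\delta)\to0 .$$

The theorem grants the true number of breaks, so it applies whichever rule is used to choose that number. The minimum over $\kappa$ covers any data-driven choice among $L$ tunings, such as cross-validation on a grid.

Consider the error density
$$\psi_q(x)\propto(e+|x|)^{-q-1}\log^{-2}(e+|x|).$$
It satisfies (A2) and (A3), and $\pi_n\ge c\Delta^{-q}\log^{-2}n$.

**Corollary 1.** *Assume (A1), let the errors have density $\psi_q$, and let $\beta\in\mathbb R^J$. Suppose that $\Delta\to\infty$ and*
$$\Delta=o\big((n/\log^2n)^{2/(2q+d)}\big).$$
*For every sequence of summary criteria and Lebesgue-almost every $\delta\in\mathbb R^J$, there are locations $b_n$ such that $\hat l-l^0$ is not $O_P(1)$ under $P_{b_n,\delta}$.*

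If $\Delta=\lfloor n^u\rfloor$ with $0<u<2/(2q+d)$, Theorem 1 allows both $h$ and $L$ to be small positive powers of $n$.

## 4 A criterion adapted to the irrelevant regressors

### 4.1 Notations

Call regressor $j$ **active** on $I$ if $|\hat\phi_{I,j}|>|I|^{-1/2}\log n$. Let $D(l)$ be the set of regressors that are active on no segment of $l$, and let $s(l)=|D(l)|$. Put
$$B_n(s)=n^{2/(2q+s)}\log^4n,\qquad s=0,\dots,p .$$
For a segmentation with $K\ge0$ breaks, define
$$F(l)=RSS(l)+K\,B_n(s(l)) \tag{1}$$
if all segments have length at least $\max\{p,B_n(s(l))\}$. Otherwise put $F(l)=\infty$. Let $(\hat K,\hat l)$ minimize $F$, with segments $\hat I_r$. Let $\hat{\mathcal A}_r$ be the active set on $\hat I_r$, and let $\tilde\phi_r$ be the LS estimator on $\hat I_r$ restricted to $\hat{\mathcal A}_r$.

This is a summary criterion. It requires $q$, and $q=2$ is always a valid choice. It does not require $d$, $K_0$, $\Sigma$ or $\sigma$. Ciuperca (2014) already allows the penalty to depend on the number of selected variables. In (1), that number determines the power of $n$.

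**Remark 1.** Since $B_n$ is decreasing, $F$ can be minimized one set $D$ at a time. For each $D$, minimize $RSS(l)+KB_n(|D|)$ over segmentations whose segments have length at least $B_n(|D|)$ and no active regressor in $D$. This amounts to $2^p$ dynamic programs, each with $O(n^2)$ segment evaluations.

### 4.2 Asymptotic behavior

Let $Q_I$ be the squared norm of the projection of $\varepsilon_I$ on the span of the regressors observed on $I$. Thus $Q_I=Z_I'G_I^{-1}Z_I$ if $|I|\ge p$. Call $I$ **anchored** if one of its endpoints is among $l^0_0,\dots,l^0_{K_0+1}$.

**Lemma 2.** *Assume (A1) and (A2). With probability tending to one, the following hold for all intervals $I$ and all integers $0\le k\le\log_2n$.*

*(a) $\max_i\|X_i\|\le C\sqrt{\log n}$. If $|I|\ge\log^2n$, then $\|G_I/|I|-\Sigma\|\le C\sqrt{\log n/|I|}$.*

*(b) $\|Z_I\|\le C\sqrt{\log n}\,\|\varepsilon_I\|$. The same holds with each $\varepsilon_i$ replaced on both sides by $\varepsilon_i\mathbf 1\{\varepsilon_i^2\le2^k\}$.*

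*(c) If $|I|<2^{k+1}$, then $\sum_{i\in I}\min(1,2^{-k}\varepsilon_i^2)\le C\log n$.*

*(d) If $I$ is anchored, then $\|\varepsilon_I\|^2\le|I|\log n$ and $Q_I\le C\log^3n$.*

The next lemma is the main step. An interval on which the noise leaves several coefficients near zero cannot produce a large spurious fit.

**Lemma 3.** *Assume (A1) and (A2). With probability tending to one, for every $D\subset\{1,\dots,p\}$ and every interval with $|I|\ge B_n(|D|)$,*
$$|(G_I^{-1}Z_I)_j|\le\frac{\log n}{\sqrt{|I|}}\ \text{ for all }j\in D\quad\Longrightarrow\quad Q_I\le\frac{B_n(|D|)}{\log n}.$$

Let $\mathcal A_r=\{j:\phi^0_{r,j}\ne0\}$.

**Theorem 2.** *Assume (A1), (A2) and $\Delta_n/B_n(d)\to\infty$. Then:*

*(i) $P(\hat K=K_0)\to1$;*

*(ii) $\hat l_r-l_r^0=O_P(1)$ for $r=1,\dots,K_0$;*

*(iii) for every phase, $P(\hat{\mathcal A}_r=\mathcal A_r)\to1$, and*
$$\sqrt{m_r}\,(\tilde\phi_r-\phi_r^0)_{\mathcal A_r}\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\sigma^2(\Sigma_{\mathcal A_r\mathcal A_r})^{-1}\big).$$

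The spacings in Theorem 2 and Corollary 1 differ only by a power of $\log n$. Hence $2/(2q+d)$ is the exact exponent for summary criteria.

### 4.3 Comparison with the LASSO estimators

Replacing $D(l)$ by the empty set in (1) gives a non-random penalty. The proof of Theorem 2 then applies with $B_n(0)$ in place of $B_n(d)$, and gives the exponent $1/q$. The next result shows that no non-random penalty does better, however many regressors are irrelevant.

**Theorem 3.** *Assume (A1)–(A3). Fix $\beta\in\mathbb R^p$ and $\delta\ne0$, and consider segmentations with two breaks.*

*(i) Suppose that $nP(|\varepsilon_1|>t\Delta)\to\infty$ for every $t>0$. Let $\hat\theta=(\hat l,\hat\phi_1,\hat\phi_2,\hat\phi_3)$ be a measurable minimizer of*
$$\sum_{r=1}^3\sum_{i\in I_r}(Y_i-X_i'\phi_r)^2+\mathrm{Pen}_n(\theta),$$
*where $\mathrm{Pen}_n$ is non-random, takes values in $(-\infty,\infty]$, and is finite somewhere. Then*
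$$\limsup_n\frac1N\sum_bP_{b,\delta}\Big(\|\hat l-l^0\|_\infty\le\frac\Delta4,\ \ \max_r\|\hat\phi_r-\phi^0_r\|\le\frac{\|\delta\|}8\Big)\le\frac12 .$$

*(ii) Let the errors have density $\psi_2$, and let $\Delta=\lfloor n^u\rfloor$ with $0<u<1/2$. Let $\hat l$ minimize the adaptive LASSO criterion*
$$\sum_{r=1}^3\min_{\phi\in\mathbb R^p}\Big[\sum_{i\in I_r}(Y_i-X_i'\phi)^2+\lambda_{I_r}\sum_{j=1}^p\frac{|\phi_j|}{|\hat\phi_{I_r,j}|^{g}}\Big],$$
*where $0<g\le1$, $0\le\lambda_I\le C\sqrt{|I|}$, and the minimal segment length is any number between $p$ and $\Delta$. Then*
$$\frac1N\sum_bP_{b,\delta}\big(\|\hat l-l^0\|_\infty\le\Delta/4\big)\to0 .$$

For the density $\psi_q$, the condition in (i) holds when $\Delta=o((n/\log^2n)^{1/q})$. Part (i) covers the LASSO-type estimator for every power $\gamma$, every non-random tuning sequence and every parameter set. It also covers fused and $\ell_0$ penalties.

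## 5 Examples

The table gives the critical spacing exponents under (A1).

| Moments | Non-random penalties, any $d$ | Summary criteria, $d=0$ | $d=1$ | $d=2$ | $d=4$ |
|---|---|---|---|---|---|
| $q=2$ | $1/2$ | $1/2$ | $2/5$ | $1/3$ | $1/4$ |
| $q=4$ | $1/4$ | $1/4$ | $2/9$ | $1/5$ | $1/6$ |

*Student errors.* With $\alpha>2$ degrees of freedom, $\pi_n\asymp\Delta^{-\alpha}$. Theorem 1, together with Theorem 2 for $q$ close to $\alpha$, gives the critical exponent $2/(2\alpha+d)$.

*Removing irrelevant regressors can be harmful.* Let $2/(2q+d)<u<1/q$. Criterion (1) locates phases of length $n^u$. If the irrelevant regressors are deleted first, Corollary 1 applies with $d=0$. Every summary criterion then fails under $\psi_q$, for almost every jump and some locations.

*Adding irrelevant regressors helps.* Appending $d'$ independent standard Gaussian regressors preserves (A1) and lowers the exponent to $2/(2q+d+d')$. Thus any spacing $n^u$ with $u>0$ can be reached under finite variance.

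*Conclusion.* For LS criteria with Gaussian design, variable selection changes the order of the shortest phase that can be located. The last example also shows that Theorem 1 limits a class of methods, and is not a bound on the information in the sample. Criteria that use segmentwise residual variances or robust losses lie outside that class. Our results are asymptotic, and the logarithmic factors have not been optimized. Non-Gaussian designs remain open, as does the possible gain from regressors that vanish in only some phases.

## 6 Appendix

### 6.1 Proofs of lemmas

**Proof of Lemma 1.** Let $\mathbb X$ be the $m\times p$ design matrix on $I$, and let $G=\mathbb X'\mathbb X$. The law of $\mathbb X$ is invariant under left multiplication by orthogonal matrices. Hence $\mathbb XG^{-1/2}$ is uniform on the matrices with orthonormal columns, and is independent of $G$.

Given $G$ and $\varepsilon_I$, the vector $Z_I$ therefore has the law of $\|\varepsilon_I\|G^{1/2}\zeta$, where $\zeta$ consists of the first $p$ coordinates of a uniform unit vector in $\mathbb R^m$. On the unit ball, $\zeta$ has density
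$$k_m(w)=c_m(1-\|w\|^2)^{(m-p-2)/2},\qquad c_m\asymp m^{p/2}.$$
With $w_m$ the Wishart density and $G=A+m\Sigma$, we obtain
$$f_m(A,z)=w_m(G)\,(\det G)^{-1/2}\,E\Big[\|\varepsilon_I\|^{-p}\,k_m\big(G^{-1/2}z/\|\varepsilon_I\|\big)\Big]. \tag{2}$$

(i) For $m=p+2$, both $w_m(G)(\det G)^{-1/2}$ and $k_m$ are bounded. Also $E\|\varepsilon_I\|^{-p}<\infty$ by (A3). So $f_{p+2}$ is bounded.

We use the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). It states that if centered i.i.d. vectors have a finite nonsingular covariance, and one of their partial sums has a bounded density, then the densities of the normalized sums converge uniformly to the Gaussian density. The vectors $(X_iX_i'-\Sigma,X_i\varepsilon_i)$ have finite covariance. It is nonsingular because a partial sum has a density. This proves (i).

(ii) Integrating the lower bound in (i), with $t+1$ in place of $t$, over $\|z\|\le\sqrt m$ gives $w_m(G)\ge cm^{-p(p+1)/4}$. The eigenvalues of $G$ are of order $m$.

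If $\Delta\le\|\varepsilon_I\|\le3\Delta$, the argument of $k_m$ in (2) has squared norm $O(1/m)$. Then $k_m\ge cm^{p/2}$, and
$$f_m(A,z)\ge c\,m^{-p(p+1)/4}\,m^{-p}\,P(\Delta\le\|\varepsilon_I\|\le3\Delta).$$
The $m$ events $\{\Delta\le|\varepsilon_i|\le2\Delta,\ \sum_{j\in I\setminus\{i\}}\varepsilon_j^2<\Delta^2\}$ are disjoint, and each implies $\Delta\le\|\varepsilon_I\|\le3\Delta$. Each has probability at least $\pi_n(1-m\sigma^2/\Delta^2)\ge\pi_n/2$. This proves (ii). ∎

**Proof of Lemma 2.** There are at most $n^2(1+\log_2n)$ pairs $(I,k)$, and we use a union bound in (a)–(c).

Part (a) follows from Gaussian tail bounds and from Bernstein's inequality for the entries of $G_I$. For (b), conditionally on the errors, $Z_I$ is $\mathcal N(0,\|\varepsilon_I\|^2\Sigma)$, and the same holds after truncation. In (c), the summands are independent, lie in $[0,1]$, and have total mean at most $2\sigma^2$. The exponential moment of their sum is therefore at most $e^{4\sigma^2}$, and Markov's inequality applies.

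For (d), $\sup_m m^{-1}\sum_{i\le m}\varepsilon_i^2$ is almost surely finite. Applying this on both sides of each of the finitely many anchors gives the first claim. By (a) and (b),
$$Q_I\le C\log n\,\|\varepsilon_I\|^2/|I|\qquad\text{if }|I|\ge\log^2n . \tag{3}$$
For shorter intervals, use $Q_I\le\|\varepsilon_I\|^2$. The second claim follows. ∎

**Proof of Lemma 3.** Fix $D$, and put
$$s=|D|,\qquad B=B_n(s),\qquad \tau=\log n,\qquad \omega=\tau^{3/2}B^{-1/2}\to0 .$$
Work on the event of Lemma 2. Suppose that $I$ violates the implication. Let $m=|I|\ge B$, and choose $k$ with $2^k\le m<2^{k+1}$.

Since $Q_I>B/\tau$, part (a) gives
$$\|Z_I\|\ge c\sqrt{mB/\tau},\qquad\text{hence}\qquad\tau\sqrt m\le C\omega\|Z_I\| . \tag{4}$$
It also gives $\|mG_I^{-1}-\Sigma^{-1}\|\le C\sqrt{\tau/m}\le C\omega$. The hypothesis on the coordinates in $D$ therefore yields
$$\|(\Sigma^{-1}Z_I)_D\|\le C\tau\sqrt m+C\omega\|Z_I\|\le C\omega\|Z_I\| .$$

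Let $M=\{i\in I:\varepsilon_i^2>2^k\}$ and $V_M=\sum_{i\in M}X_i\varepsilon_i$. By (c), we have $|M|\le C\tau$ and $\sum_{i\in I\setminus M}\varepsilon_i^2\le Cm\tau$. By (b) and (4),
$$\|Z_I-V_M\|\le C\tau\sqrt m\le C\omega\|Z_I\|.$$
Consequently $\|V_M\|\ge\|Z_I\|/2$, and
$$\|(\Sigma^{-1}V_M)_D\|\le C\omega\,\|\Sigma^{-1}V_M\| . \tag{5}$$
Moreover, $\|V_M\|\le C\tau^{3/2}\max_{i\in M}|\varepsilon_i|$. By (4), $M$ therefore contains an index with $|\varepsilon_i|\ge cB/\tau^2$.

Let $\mathcal M$ be the family of all sets that contain such an index and that consist, for some $k\le\log_2 n$, of at most $C\tau$ consecutive members of $\{i\le n:\varepsilon_i^2>2^k\}$. We have shown that some member of $\mathcal M$ satisfies (5).

The family $\mathcal M$ depends only on the errors. A given index belongs to at most $C\tau^2$ such sets for each $k$. By Markov's inequality,
$$E|\mathcal M|\le C\tau^3\,n\,(\tau^2/B)^q .$$

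Given the errors, $\Sigma^{-1}V_M$ is a nonzero multiple of a vector $W\sim\mathcal N(0,\Sigma^{-1})$. We claim that (5) has conditional probability at most $C\omega^s$. This is trivial for $s=0$, and for $s=p$ the event is empty when $n$ is large. Otherwise, (5) implies $\|W_D\|\le C\omega\|W_{D^c}\|$. Given $W_{D^c}$, the vector $W_D$ has a uniformly bounded density. The probability is thus at most $C\omega^sE\|W_{D^c}\|^s$, as claimed.

Since $B^{q+s/2}=n\tau^{4q+2s}$, the probability that some member of $\mathcal M$ satisfies (5) is at most
$$C\,n\,B^{-q-s/2}\,\tau^{3+2q+3s/2}=C\tau^{3-2q-s/2}\to0 .$$
A union bound over the $2^p$ sets $D$ completes the proof. ∎

### 6.2 Proofs of theorems

**Proof of Theorem 1.** Averaging over disjoint windows is a standard device in detection theory; see Chan and Walther (2013). We apply it to the summaries rather than to the observations.

*Step 1: reduction to disjoint events.* Fix an offset $o=(o_1,o_2)$ with $|o_1|,|o_2|\le h$, and put
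$$W_b^o=(a_b+o_1,\ a_b+\Delta+o_2].$$
These $N$ windows and the $N+1$ gaps around them divide the sample into cells. Let $T^o$ be the vector of the $U_I(\beta)$ over all cells.

Let $E_b^{o,\kappa}$ be the event that $W_b^o$ is the first minimizer of criterion $\kappa$ among the middle segments $W_1^o,\dots,W_N^o$. The summaries of these $N$ segmentations are sums of summaries of cells. Hence $E_b^{o,\kappa}$ is determined by $T^o$. The events are disjoint in $b$, so
$$\sum_bP_0(E_b^{o,\kappa})\le1 . \tag{6}$$
Under $P_{b,\delta}$, the event in the theorem is contained in $\bigcup_{o,\kappa}E_b^{o,\kappa}$.

*Step 2: a typical event.* Fix $t>0$. Let $H_{b,\delta}$ be the event that, for every offset $o$:

- the two gaps $I$ adjacent to $W_b^o$ satisfy $\|U_I(\beta)\|\le t\sqrt{|I|}$;
- the window satisfies $\|U_{W_b^o}(\beta+\delta)\|\le t\sqrt{|W_b^o|}$.

For $o=0$, these three vectors are sums of centered i.i.d. terms under $P_{b,\delta}$, and Chebyshev's inequality applies. Changing the offset changes each vector by at most $C\sum(1+\|X_i\|^2+\|X_i\||\varepsilon_i|)$. The sum runs over a fixed set of $O(h)$ indices near the endpoints, so its mean is $O(h)=o(\sqrt\Delta)$. Thus, uniformly in $b$ and in $\delta$ in the support of $\mu$,
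$$P_{b,\delta}(H_{b,\delta}^c)\le C/t^2+o(1). \tag{7}$$

*Step 3: comparison of densities.* Fix $b$ and $o$. Under $P_{b,\delta}$ the cells are independent. All have their $P_0$ law, except possibly $W=W_b^o$ and its two adjacent gaps.

In an adjacent gap $I$, at least half of the observations have coefficient $\beta$. Convolution with an independent term cannot increase the supremum of a density. By Lemma 1(i), the density of $U_I(\beta)$ is therefore at most $C|I|^{-\nu/2}$. On the region $\|w\|\le t\sqrt{|I|}$, this is at most $C_tf_{|I|}(w)$. The bound is uniform in $\delta$.

Let $m=|W|$. The same argument shows that $U_W(\beta+\delta)$ has density at most $Cm^{-\nu/2}$. So does $U_W(\beta)=(A,z)$, since the map between the two vectors has Jacobian one. With $G=A+m\Sigma$, the event $H_{b,\delta}$ implies
$$\|A\|\le t\sqrt m,\qquad\|z-G\delta\|\le t\sqrt m .$$
For fixed $(A,z)$ satisfying the first inequality, the vectors $\delta$ satisfying the second lie in a ball of radius $C_tm^{-1/2}$. Their $\mu$-measure is at most $C_tm^{-(p-d)/2}$. It is zero unless $\|z\|\le Rm$, where $R$ depends only on $\Sigma$ and the support of $\mu$.

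After integration over $\delta$, the contribution of the window to the density is therefore at most
$$C_t\,m^{-\nu/2-(p-d)/2}\le C_t'\,\frac{\Delta^{d/2-1}}{\pi_n}\,f_m(A,z),$$
by Lemma 1(ii). Since $E_b^{o,\kappa}$ is determined by $T^o$, Fubini's theorem gives
$$\int P_{b,\delta}(E_b^{o,\kappa}\cap H_{b,\delta})\,\mu(d\delta)\le C_t\,\frac{\Delta^{d/2-1}}{\pi_n}\,P_0(E_b^{o,\kappa}).$$

Now sum over $b$, $o$ and $\kappa$. By (6), (7) and $N\asymp n/\Delta$, the average in the theorem is at most
$$\frac C{t^2}+o(1)+C_t\,\frac{Lh^2\Delta^{d/2}}{n\pi_n}.$$
Let $n\to\infty$, and then $t\to\infty$. ∎

**Proof of Corollary 1.** The hypothesis gives $\Delta^{d/2}/(n\pi_n)\to0$. Theorem 1 therefore applies with $L=1$ and some $h_n\to\infty$. Take $\mu$ uniform on a cube. By Fatou's lemma,
$$\liminf_n\ \min_b\ P_{b,\delta}(\|\hat l-l^0\|_\infty\le h_n)=0$$
for almost every $\delta$ in the cube. Countably many cubes cover $\mathbb R^J$. Choose $b_n$ attaining the minimum. ∎

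The remaining proofs use the following decomposition. A **piece** of a segmentation is a nonempty intersection $P=I\cap I_r^0$ of one of its segments with a true phase. Put $v_P=\hat\phi_I-\phi_r^0$ and $\rho_P=v_P'G_Pv_P$. Then
$$RSS(l)-\sum_{i\le n}\varepsilon_i^2=\sum_P(\rho_P-2v_P'Z_P). \tag{8}$$
Since $|v_P'Z_P|\le\sqrt{\rho_PQ_P}$, each term is at least $-Q_P$, and also at least $\rho_P/2-2Q_P$.

**Proof of Theorem 2.** We have $\hat\phi_{I_r^0}-\phi_r^0=O_P(m_r^{-1/2})$. With probability tending to one, it follows that $D(l^0)=D^0$ and
$$F(l^0)=RSS(l^0)+K_0B_n(d)\le\sum_i\varepsilon_i^2+K_0B_n(d).$$
We work on this event and on those of Lemmas 2 and 3. Put $\hat D=D(\hat l)$ and $\hat B=B_n(|\hat D|)$.

*Step 1: a basic inequality.* At most $2(K_0+1)$ pieces of $\hat l$ are anchored. By Lemma 2(d), their $Q_P$ sum to at most $C\log^3n$. Call the other pieces inner. Each inner piece is a whole segment of $\hat l$, so it has length at least $\hat B$. There are at most $\hat K$ of them.

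Call phase $r$ misfitted if $\phi^0_{r,j}\ne0$ for some $j\in\hat D$. In a phase that is not misfitted, an inner piece satisfies $\hat\phi_{P,j}=(G_P^{-1}Z_P)_j$ for $j\in\hat D$. Lemma 3 then gives $Q_P\le\hat B/\log n$.

In a misfitted phase, every piece has $\|v_P\|\ge c$. Indeed, on every segment, $|\hat\phi_{I,j}|\le\log n/\sqrt{B_n(p)}\to0$ for $j\in\hat D$. At most two pieces of the phase are shorter than $\log^2n$. By Lemma 2(a),
$$\sum_{P\subset I_r^0}\rho_P\ge cm_r . \tag{9}$$
By (3) and Lemma 2(d), the $Q_P$ of the inner pieces of this phase sum to at most $Cm_r\log^2n/B_n(p)=o(m_r)$. For large $n$, twice this sum is less than a quarter of the left side of (9).

Combining these bounds with (8) and $F(\hat l)\le F(l^0)$ yields
$$\frac14\sum_P\rho_P+\hat K\hat B\Big(1-\frac2{\log n}\Big)\le K_0B_n(d)+C\log^3n . \tag{10}$$

*Step 2: the number of breaks.* The right side of (10) is $o(\Delta_n)$. By (9), no phase is misfitted. Hence $\hat D\subset D^0$ and $\hat B\ge B_n(d)$, and (10) gives $\hat K\le K_0$.

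Suppose that no estimated break lies at distance less than $k$ from $l_r^0$, where $\log^2n\le k\le\Delta_n$. Then one estimated segment contains $(l_r^0-k,l_r^0+k]$. Its two pieces adjacent to $l^0_r$ contribute at least $ck\|\phi^0_{r+1}-\phi^0_r\|^2$ to $\sum_P\rho_P$.

By (10), every true break is therefore within $CB_n(d)=o(\Delta_n)$ of an estimated one. Thus $\hat K=K_0$, which proves (i), and $|\hat l_r-l_r^0|\le CB_n(d)$ for every $r$. Since $\hat B\ge B_n(d)$, we also obtain
$$RSS(\hat l)\le RSS(l^0)\le\sum_i\varepsilon_i^2 . \tag{11}$$

*Step 3: bounded location errors.* This is the usual LS argument, as in Bai and Perron (1998). The piece $P_r=\hat I_r\cap I_r^0$ has length at least $m_r/2$. By (10), $\rho_{P_r}=o(m_r)$, so $\hat\phi_{\hat I_r}\to\phi_r^0$ in probability. Kolmogorov's inequality gives $\max_{I\subset I_r^0}\|Z_I\|=O_P(\sqrt{m_r})$. Hence $Q_{P_r}=O_P(1)$.

Every other piece $P$ lies between some $\hat l_r$ and $l_r^0$. For such a piece, $v_P=\pm(\phi^0_{r+1}-\phi^0_r)+o_P(1)$. By the strong law of large numbers, for each fixed $\eta>0$,
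$$\big\|G_P-|P|\Sigma\big\|+\|Z_P\|\le\eta|P|+O_P(1)$$
uniformly over anchored intervals. For small $\eta$, the term of this piece in (8) is therefore at least $c|\hat l_r-l_r^0|-O_P(1)$. By (11), the sum in (8) is nonpositive. This proves (ii).

*Step 4: oracle properties.* By (ii), $G_{\hat I_r}-G_{I_r^0}$ and $S_{\hat I_r}-S_{I_r^0}$ are $O_P(1)$. The LS estimators on $\hat I_r$ and on $I_r^0$, full or restricted to $\mathcal A_r$, thus differ by $O_P(1/m_r)$.

In particular, $\hat\phi_{\hat I_r}-\phi_r^0=O_P(m_r^{-1/2})$. Since $\log n\to\infty$ and $\log n/\sqrt{m_r}\to0$, we get $P(\hat{\mathcal A}_r=\mathcal A_r)\to1$. The central limit theorem for the restricted LS estimator on $I_r^0$ proves (iii). ∎

**Proof of Theorem 3.** Let $\xi=(X_i,\varepsilon_i)_{i\le n}$, and let $b$ be uniform on $\{1,\dots,N\}$ and independent of $\xi$. The pair $(b,\xi)$ generates a sample $\mathcal S$ whose short phase is block $b$.

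Call an index $i$ eligible if it lies in the middle half $(a_k+\Delta/4,a_k+3\Delta/4]$ of some block $k$ and satisfies
$$1\le\|X_i\|\le2,\qquad\operatorname{sgn}(\varepsilon_i)\,X_i'\delta\ge\|\delta\|\,\|X_i\|/2 .$$
These two conditions have a fixed probability in $(0,1/2]$. By the symmetry of $X_i$, they are independent of $|\varepsilon_i|$. The middle halves contain a number of indices of order $n$.

Let $i^*$ be the eligible index with the largest $|\varepsilon_i|$, and let $b^*$ be its block. If there is no eligible index, put $b^*=b$. With probability tending to one, $i^*$ exists and $b^*\ne b$. Let
$$H=\sum\big(\|X_i\|^2+\|X_i\|\,|\varepsilon_i|\big),$$
where the sum runs over blocks $b$ and $b^*$, omitting $i^*$. Given $i^*$ and $(X_{i^*},\varepsilon_{i^*})$, each other pair has its original law conditioned on an event of probability at least $1/2$. Hence $H=O_P(\Delta)$.

(i) The assumption implies that $|\varepsilon_{i^*}|/\Delta\to\infty$ in probability. Let $\xi'$ be obtained by exchanging blocks $b$ and $b^*$ in $\xi$. For fixed $j,k$, exchanging blocks $j$ and $k$ preserves the law of $\xi$, and maps the event that $i^*$ lies in block $k$ onto the event that it lies in block $j$. Therefore $(b^*,\xi')$ has the same law as $(b,\xi)$. The sample $\mathcal S'$ that it generates is $\mathcal S$ with the two blocks exchanged.

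Let $\theta$ and $\theta'$ be the estimates from $\mathcal S$ and $\mathcal S'$. Let $R_{\mathcal S}$ and $R_{\mathcal S'}$ be the corresponding sums of squares. Adding the two inequalities that express optimality cancels the penalty and gives
$$[R_{\mathcal S}(\theta)-R_{\mathcal S'}(\theta)]+[R_{\mathcal S'}(\theta')-R_{\mathcal S}(\theta')]\le0 . \tag{12}$$

Suppose that $b\ne b^*$, and that both estimates satisfy the accuracy conditions in the theorem. Only the two exchanged blocks contribute to the first bracket. Their observations other than $i^*$ contribute at least $-CH$.

In $\mathcal S$, the estimate $\theta$ fits observation $i^*$ with a coefficient within $\|\delta\|/8$ of $\beta$. In $\mathcal S'$, it fits the same observation with a coefficient within $\|\delta\|/8$ of $\beta+\delta$. By eligibility, this observation contributes at least
$$2|\varepsilon_{i^*}|\,\|X_{i^*}\|\big(\|\delta\|/2-\|\delta\|/4\big)-C\ \ge\ \|\delta\|\,|\varepsilon_{i^*}|/2-C .$$
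The same bounds hold for the second bracket.

Both brackets are thus positive outside an event of probability $o(1)$, which contradicts (12). The two accuracy events have equal probability, and their intersection has probability $o(1)$. Each therefore has probability at most $1/2+o(1)$.

(ii) Suppose that $\|l-l^0\|_\infty\le\Delta/4$. The criterion at $l$ is at least $RSS(l)$. Two pieces of $l$ are anchored at $0$ and $n$, and the others lie in $(a_b-\Delta,a_b+2\Delta]$. By (8), Lemma 2(d) and $Q_P\le\|\varepsilon_P\|^2$, the criterion is at least
$$\sum_i\varepsilon_i^2-O_P(\Delta),$$
uniformly over such $l$.

Now consider the segmentation whose middle segment is block $b^*$, and use $\phi=\hat\phi_I$ on each segment. Put $\Gamma_I=(\hat\phi_I-\beta)'G_I(\hat\phi_I-\beta)$. This is the reduction in the sum of squares on $I$ when $\beta$ is replaced by $\hat\phi_I$. By Lemma 2(a), the penalty on $I$ is
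$$\lambda_I\sum_j|\hat\phi_{I,j}|^{1-g}\le C\sqrt{|I|}\,\big(1+\|\hat\phi_I-\beta\|\big)\le C\sqrt n+\Gamma_I/2 .$$
Also $\sum_i(Y_i-X_i'\beta)^2=\sum_i\varepsilon_i^2+O_P(\Delta)$. Writing $W$ for block $b^*$, the criterion at this segmentation is therefore at most
$$\sum_i\varepsilon_i^2+O_P(\sqrt n)-\Gamma_W/2 .$$

Under $\psi_2$, we have $|\varepsilon_{i^*}|\ge\sqrt n/\log^2n$ with probability tending to one. When $b^*\ne b$, we have $\Gamma_W=Q_W$ and $\|Z_W\|\ge|\varepsilon_{i^*}|-H$. Hence, with probability tending to one,
$$\Gamma_W\ge c\,\|Z_W\|^2/\Delta\ge c\,n^{1-u}\log^{-4}n .$$
This is of larger order than $\sqrt n$, because $u<1/2$. With probability tending to one, no segmentation within $\Delta/4$ of $l^0$ is a minimizer. ∎
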